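# Sharp Width Exponents for Fitting Separated Data with a Random $k$-Winners-Take-All Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao, Zhong and Zheng showed that a sufficiently wide Gaussian $k$-Winners-Take-All ($k$-WTA) layer gives separated inputs disjoint sets of winners, so that a linear readout can fit any labels. We determine how wide it must be, up to $o(1)$ in the exponent, for worst-case sets of $N$ inputs whose pairwise cosines are at most a fixed $\alpha\in(0,1)$. For fixed $k$, disjointness takes width $N^{2(1+\alpha)/(1-\alpha)}$. Fitting all labels takes the same width when $k=1$, but only $N^{(k-1+\alpha)/((k-1)(1-\alpha))}$ when $k\ge2$. For $k\ge3$, the upper bound assumes that any $k$ inputs are linearly independent. We also find the exponent, with no independence assumption, when $k=l^{\kappa+o(1)}$ tends to infinity with the width $l$ and $k\le0.48\,l$. It equals one exactly when $\kappa\ge\alpha$. The upper bounds hold in every dimension, and the lower bounds already hold in polylogarithmic dimension.

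## 1 Introduction

A $k$-WTA layer keeps its $k$ largest values and silences the rest. Xiao et al. (2020) proposed it as an activation function because its discontinuities obstruct gradient-based attacks. They then had to explain why a discontinuous network can fit its training set.

Their explanation has two steps. Fix $k$, and take $N$ inputs with pairwise cosines at most $\alpha$. In a wide enough random layer, no neuron wins for two inputs (their Theorems 2 and 10). Each input then owns a neuron, and the output weights can be set to match any labels (their Theorem 11).

Neither theorem gives a width. Both also keep $k$ fixed, whereas the experiments keep the ratio $k/l$ fixed. So we ask: *how wide must a random $k$-WTA layer be to fit $N$ inputs, and is disjointness the reason that it can?*

**Technical contribution I).** We prove lower bounds using inputs that share a common direction. Neurons aligned with that direction win far more often than the others. For fixed $k$, this forces a width that is a power of $N$, and the power tends to infinity as $\alpha\to1$.

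**Technical contribution II).** We prove matching upper bounds. For fixed $k$, we measure the failure of Hall's matching condition by a supermodular function. A Gaussian comparison then reduces every data set to the equicorrelated one. For polynomially large $k$, we show that a neuron which fires on a set of inputs has a fair chance of breaking any given linear relation among their features.

**Summary of results.** The table gives the exponent $c$ in the worst-case width $l=N^{c+o(1)}$. Throughout, $\alpha$ is fixed, the layer is Gaussian with zero bias, $k\le0.48\,l$, and only the readout is fitted.

| Goal | Winners | Exponent $c$ | At $\alpha=3/4$ |
|---|---|---|---|
| Disjoint patterns | fixed $k$ | $\frac{2(1+\alpha)}{1-\alpha}$ | $14$ |
| Fit all labels | $k=1$ | $\frac{2(1+\alpha)}{1-\alpha}$ | $14$ |
| Fit all labels | $k=2$ | $\frac{1+\alpha}{1-\alpha}$ | $7$ |
| Fit all labels, any $k$ inputs independent | fixed $k\ge3$ | $\frac{k-1+\alpha}{(k-1)(1-\alpha)}$ | $4+\frac3{k-1}$ |
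| Fit all labels | $k\to\infty$, $k=l^{o(1)}$ | $\frac1{1-\alpha}$ | $4$ |
| Fit all labels | $k\ge l^{\alpha}$ | $1$ | $1$ |

Theorem 3 gives the curve joining the last two rows.

### 1.1 Related Work: Random Features and Hashing

For coordinatewise activations, Oymak and Soltanolkotabi (2019) show that random features have full rank at a width governed by a kernel eigenvalue. Yang et al. (2023) give sufficient widths for training ReLU networks that a large bias makes sparse. Vershynin (2020) uses sparse random layers to make separated inputs nearly orthogonal, and Dirksen et al. (2021) bound the width at which random ReLU networks separate two classes. In these models the neurons of a random layer respond independently. In $k$-WTA they compete.

Dasgupta and Tosh (2020) study that competition. They approximate Lipschitz functions from binary $k$-WTA codes, at a width exponential in the dimension. Their lower bound for $k=1$ counts the neurons that ever win, and our lower bound for growing $k$ follows a similar idea. We know of no earlier determination of the interpolation width of a $k$-WTA layer.

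If winners were uniform and independent, assigning each input its own winner would be $k$-ary cuckoo hashing. Its thresholds are linear in $l$ (Fountoulakis and Panagiotou, 2009; Frieze and Melsted, 2009; Dietzfelbinger et al., 2010), and its connection to matrix rank is well known (Walzer, 2023). Here the choices are correlated, and the threshold becomes a smaller power of $l$. The collision exponent $(1-\alpha)/(1+\alpha)$ for one pair is familiar from locality-sensitive hashing (Andoni et al., 2015). Theorem 1 is a birthday bound built on it. Theorems 2 and 3 are our main results.

## 2 Interpolation by a $k$-Winners-Take-All Layer

### 2.1 The Random Layer

Let $x_1,\dots,x_N\in\mathbb R^m$ be unit vectors. We call them *$\alpha$-separated* if $\langle x_i,x_j\rangle\le\alpha$ for $i\ne j$. Let $W\in\mathbb R^{l\times m}$ have independent $N(0,1)$ entries and rows $W_t$. Rescaling $W$ or an input by a positive number changes none of the properties below.

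The *activation pattern* $\mathcal A_i\subseteq[l]$ indexes the $k$ largest coordinates of $Wx_i$. The feature matrix $M\in\mathbb R^{N\times l}$ has entries
$$M_{it}=(W_tx_i)\,\mathbf 1(t\in\mathcal A_i).$$
The layer has *disjoint patterns* if the $\mathcal A_i$ are pairwise disjoint. It *interpolates* if $Mv=z$ is solvable for every label vector $z$, that is, if $\operatorname{rank}M=N$.

### 2.2 Measuring Capacity

We fix $\alpha\in(0,1)$ and let $l\to\infty$, with
$$1\le k\le0.48\,l,\qquad \frac{\log k}{\log l}\to\kappa\in[0,1].$$
The data and the dimension may depend on $l$, but not on $W$. "With high probability" (w.h.p.) means with probability tending to one.

**Definition.** A property has *capacity exponent* $\nu$ if, for every fixed $\varepsilon>0$:

1. it holds w.h.p. for every $\alpha$-separated data set with $N\le l^{\nu-\varepsilon}$;
2. it fails w.h.p. for some $\alpha$-separated data set with $N=\max\{2,\lceil l^{\nu+\varepsilon}\rceil\}$.

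When $\nu>0$, the corresponding width is $N^{1/\nu+o(1)}$. All our examples for part 2 have dimension $m=O(\log^5l)$, and any $m$ or fewer of their points are linearly independent.

**Remark: the meaning of failure.** If $\operatorname{rank}M<N$, almost no label vector can be fitted. By Fubini's theorem, our lower bounds therefore also hold for some label vector fixed before $W$ is drawn, as in Xiao et al. Both kinds of failure pass to supersets of the data. In particular, adjoining the antipodal points gives failing examples with mean zero.

## 3 Understanding $k$-WTA Capacity

This section states the theorems and gives the intuition. The proofs are in Appendix A.

**Disjoint patterns.** One shared neuron is enough to break disjointness, so it is governed by pairs of inputs.

**Theorem 1 (Disjointness).** *Having disjoint patterns has capacity exponent*
$$\frac{1-\kappa}{1+\alpha}-\frac12 .$$
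*For fixed $k$ this is $\frac{1-\alpha}{2(1+\alpha)}$. If $\kappa>(1-\alpha)/2$, disjointness fails w.h.p. already for a suitable pair of inputs.*

**Why do two winners help?** An input with several winners can afford to share some of them. Trouble arises when many inputs have *all* their winners in a small set of neurons.

Suppose that all cosines equal $\alpha$, and let $\sqrt\alpha<a<1$. The $l^{1-a^2}$ neurons best aligned with the common direction collect a share of about $l^{-(a-\sqrt\alpha)^2/(1-\alpha)}$ of all wins. They are outnumbered by the inputs confined to them once
$$\log_lN>1-a^2+k\,\frac{(a-\sqrt\alpha)^2}{1-\alpha}.$$
The minimum of the right side over $a$ turns out to be the true threshold.

**Theorem 2 (A fixed number of winners).** *For $k=1$, interpolation has capacity exponent $\frac{1-\alpha}{2(1+\alpha)}$. For fixed $k\ge2$, it has capacity exponent*
$$\nu_k=\frac{(k-1)(1-\alpha)}{k-1+\alpha},$$
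*where for $k\ge3$ we restrict to data in which any $k$ or fewer points are linearly independent. For $k\ge3$ without this restriction, interpolation still holds w.h.p. when $N\le l^{\nu_{\lceil k/2\rceil}-\varepsilon}$.*

With two winners, the width needed for interpolation is already the square root of the width needed for disjointness.

**Many winners.** As $k$ grows, inputs begin to reach the less popular neurons.

**Theorem 3 (A growing number of winners).** *If $k\to\infty$, interpolation has capacity exponent*
$$\nu(\kappa)=1-\Big(\sqrt{\alpha(1-\kappa)}-\sqrt{(1-\alpha)\kappa}\Big)_+^2 .$$
*On the failing examples, $\operatorname{rank}M=o(N)$ w.h.p. If $\kappa>\alpha$, interpolation holds w.h.p. for every $\alpha$-separated data set with $N\le l/\log^7l$.*

Raising $k$ thus hurts disjointness and helps interpolation. At a constant ratio such as $k/l=0.1$, even two inputs can share winners, yet nearly linear width fits any labels.

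## 4 Conclusion

The width in the disjointness theorem of Xiao et al. can be taken to be $N^{2(1+\alpha)/(1-\alpha)+o(1)}$, and no smaller exponent works. For $k\ge2$, their interpolation theorem holds at much smaller widths, because inputs can share winners without losing rank.

Our results concern exact fitting on top of one random layer. They do not bound the norm of the readout or analyze training of $W$. We leave open whether the exponent $\nu_k$ holds for fixed $k\ge3$ without the independence assumption.

---

# Supplementary Document

## A Theoretical Proofs

**Notation.** Put $L=\log l$, $s=\sqrt{2L}$ and $b=\sqrt{1-\kappa}$. We always take $l$ large. Let $\Psi(h)=\Pr[N(0,1)>h]$. For fixed $c\ge0$,
$$h=(c+o(1))s\quad\Longrightarrow\quad\Psi(h)=l^{-c^2+o(1)},\tag{1}$$
and the converse holds for $h\ge0$. For real $a,b$ and $\beta\in(0,1)$, expanding both sides gives
$$a^2+\frac{(b-a\sqrt\beta)^2}{1-\beta}=b^2+\frac{(a-b\sqrt\beta)^2}{1-\beta}.\tag{2}$$

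Neuron $t$ *exceeds $T$ at $i$* if $W_tx_i>T$. The number of such neurons is binomial with mean $l\Psi(T)$. If there are at least $k$, every winner for $i$ exceeds $T$. If there are at most $k$, they all win. So for $\kappa<1$ and $N\le l^{O(1)}$, the Chernoff bound gives
$$l\Psi(T)=2k+L^2\quad\Longrightarrow\quad\text{w.h.p. }W_tx_i>T\text{ for all }i\text{ and all }t\in\mathcal A_i.\tag{3}$$
This level satisfies $T=(b+o(1))s>0$.

### A.1 A Hard Data Set and a Comparison Inequality

**Lemma 1 (Data with a common direction).** *Fix $\beta\in(0,\alpha)$ and let $N\le l^{O(1)}$. In some dimension $m=O(L^5)$ there are unit vectors $u_0$ and $u_1,\dots,u_N\perp u_0$ such that the points*
$$x_i=\sqrt\beta\,u_0+\sqrt{1-\beta}\,u_i$$
*are $\alpha$-separated, and any $m$ or fewer are linearly independent. Moreover, for a standard Gaussian $w$, for $|h|=O(s)$, and uniformly over $I\subseteq[N]$ with $|I|\le3$,*
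$$\Pr[\langle w,u_i\rangle>h\ \ \forall i\in I]=(1+o(1))\Psi(h)^{|I|}.\tag{4}$$

*Proof.* Take $m-1=\lceil CL^5\rceil$ and draw the $u_i$ independently and uniformly from the unit sphere of $u_0^\perp$. A given pair has $|\langle u_i,u_j\rangle|>L^{-2}$ with probability at most $2l^{-C/2}$. For a large constant $C$, w.h.p. no pair does. Linear independence holds almost surely. Fix an outcome with both properties. Then $\langle x_i,x_j\rangle\le\beta+L^{-2}\le\alpha$.

The covariance of $(\langle w,u_i\rangle)_{i\in I}$ has eigenvalues in $[1-\delta,1+\delta]$, where $\delta=2L^{-2}$. Up to factors $1+O(\delta)$, its density is bounded below and above by the isotropic Gaussian densities of variance $1-\delta$ and $1+\delta$, respectively. Finally, $\Psi(h/\sqrt{1\pm\delta})=(1+o(1))\Psi(h)$, because $|(\log\Psi)'(h)|\le1+|h|$ and $\delta s^2\to0$. ∎

All lower bounds use these data, with $\beta$ close to $\alpha$ depending on $\varepsilon$. We write $g_t=W_tu_0$. It is independent of $(W_tu_i)_{i\ge1}$.

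A set function $f$ is *supermodular* if $f(S)+f(S')\le f(S\cup S')+f(S\cap S')$. The next lemma is a known form of Slepian's inequality (Slepian, 1962; Müller and Scarsini, 2000).

**Lemma 2 (Equicorrelated data are extremal).** *Let the data be $\alpha$-separated. For a standard Gaussian $w$ and independent standard normals $g,\zeta_1,\dots,\zeta_N$, put*
$$S=\{i:\langle w,x_i\rangle>T\},\qquad S^*=\{i:\sqrt\alpha\,g+\sqrt{1-\alpha}\,\zeta_i>T\}.$$
*Then $\mathbb Ef(S)\le\mathbb Ef(S^*)$ for every supermodular $f$.*

*Proof.* The multilinear extension $\tilde f$ of $f$ has nonnegative mixed second derivatives on $[0,1]^N$. For a smooth increasing step $\chi:\mathbb R\to[0,1]$, so does $\varphi(y)=\tilde f(\chi(y_1),\dots,\chi(y_N))$. Let $G$ and $G^*$ be independent copies of the two Gaussian vectors. Their variances agree, so Gaussian integration by parts gives
$$\frac{d}{d\tau}\mathbb E\varphi\big(\sqrt\tau\,G^*+\sqrt{1-\tau}\,G\big)=\frac12\sum_{i\ne j}\big(\alpha-\langle x_i,x_j\rangle\big)\,\mathbb E\,\partial_i\partial_j\varphi\ge0 .$$
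Now let $\chi$ tend to the indicator of $(T,\infty)$. ∎

Given $g$, the set $S^*$ contains each index independently with probability
$$p(g)=\Psi\Big(\frac{T-\sqrt\alpha\,g}{\sqrt{1-\alpha}}\Big).\tag{5}$$

### A.2 The Threshold for Disjoint Patterns

**Proof of Theorem 1.** Let $\nu=b^2/(1+\alpha)-1/2$.

*Sufficiency.* There is nothing to prove unless $\nu>0$, so assume $\kappa<1$ and take $T$ from (3). Since $\|x_i+x_j\|^2\le2(1+\alpha)$, a neuron exceeds $T$ at both $i$ and $j$ with probability at most
$$\Psi\big(T\sqrt{2/(1+\alpha)}\big)=l^{-2b^2/(1+\alpha)+o(1)}.$$
For $N\le l^{\nu-\varepsilon}$, the union bound over pairs and neurons is at most $l^{-2\varepsilon+o(1)}$.

*Failure.* Use Lemma 1. Define $T$ by $l\Psi(T)=k/L$, and put
$$a=\frac{2b\sqrt\beta}{1+\beta}\in[0,1),\qquad h=\frac{T-\sqrt\beta\,as}{\sqrt{1-\beta}},\qquad p=\Psi(h).$$
By (1), $\Psi(as)p^2=l^{-2b^2/(1+\beta)+o(1)}$. Call neuron $t$ *colliding* if $g_t>as$ and $W_tu_i>h$ for at least two indices $i$. It then exceeds $T$ at both.

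The second condition has probability $\Omega(\min\{1,Np\}^2)$. If $p>1/4$, this follows from (4) for one pair. Otherwise, count the exceedances $X$ among the first $n=\min\{N,\lfloor1/(2p)\rfloor\}\ge2$ indices. The inequality $\mathbf 1(X\ge2)\ge\binom X2-2\binom X3$ and (4) give $\Pr[X\ge2]\ge(np)^2/8$.

The probability $q$ that a neuron is colliding therefore satisfies $q\le1/2$ and
$$lq\ge l^{-o(1)}\min\big\{l^{1-a^2},\ N^2l^{1-2b^2/(1+\beta)}\big\}\to\infty,$$
provided that $\beta$ is close enough to $\alpha$. So a colliding neuron exists w.h.p.

Condition on the index $t$ of the first one and on $W_t$, and fix two of its indices $i,j$. Every other row is Gaussian, possibly conditioned on an event of probability at least $1/2$. The expected number of other neurons exceeding $T$ at $i$ is thus at most $2k/L$, and likewise at $j$. By Markov's inequality, both numbers are below $k$ with probability at least $1-4/L$. Then $t\in\mathcal A_i\cap\mathcal A_j$. ∎

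### A.3 Interpolation with a Fixed Number of Winners

For a level $T$, let $S_t=\{i:W_tx_i>T\}$. For $B\subseteq[N]$ and $U\subseteq[l]$, let $\operatorname{inc}(B,U)=\sum_{t\in U}|S_t\cap B|$.

**Lemma 3 (No set of inputs crowds into few neurons).** *Fix an integer $r\ge2$ and $\varepsilon>0$. Let the data be $\alpha$-separated with $N\le l^{\nu_r-\varepsilon}$, and let $D=l\Psi(T)$ satisfy $L^2\le D\le l^{o(1)}$. Then w.h.p.*
$$\operatorname{inc}(B,U)\le(r-1)|B|+|U|\qquad\text{for all }B,U.$$

*Proof.* Define
$$F=\max_{B,U}\big[\operatorname{inc}(B,U)-(r-1)|B|-|U|\big].$$
This is an integer in $[0,Nl]$, so it suffices to show that $\mathbb EF\to0$.

*Step 1: reduction to equicorrelated data.* Fix all sets except $S_t$, and call the bracket $H(S_t,B,U)$. It is a sum of products of membership indicators, minus a linear function. Hence it is jointly supermodular. Maximizing over some variables preserves supermodularity (Topkis, 1978). Indeed, if $(B,U)$ and $(B',U')$ are optimal for $S$ and $S'$, then
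$$\begin{aligned}F(S)+F(S')&\le H(S\cup S',B\cup B',U\cup U')+H(S\cap S',B\cap B',U\cap U')\\&\le F(S\cup S')+F(S\cap S').\end{aligned}$$
The $S_t$ are independent. By Lemma 2, replacing them one at a time by independent copies of $S^*$ cannot decrease $\mathbb EF$. We work with these copies from now on. Given the numbers $p_t=p(g_t)$ from (5), the events $i\in S_t$ are independent with probabilities $p_t$.

*Step 2: moments.* For $\theta>0$, the Chernoff bound gives $p(g)\le\exp(\theta\sqrt\alpha\,g+\theta^2(1-\alpha)/2-\theta T)$. For fixed $q\ge1$, choose $\theta=T/(1+(q-1)\alpha)$. Since $T=(1+o(1))s$,
$$\mathbb E\sum_tp_t^q\le l\exp\Big(-\frac{qT^2}{2(1+(q-1)\alpha)}\Big)=l^{-c(q)+o(1)},\qquad c(q)=\frac{(q-1)(1-\alpha)}{1+(q-1)\alpha}.$$
Let $\rho=r/(r-1)\in(1,2]$. Then $c(\rho)=\rho\nu_r/r$. Also $c(r)\ge\nu_r$, because $1+(r-1)\alpha\le r-1+\alpha$. Put $K=DL=l^{o(1)}$ and $y_t=(KN)^{1/r}p_t$. The bound on $N$ gives
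$$\mathbb E\sum_ty_t^\rho\le l^{-\varepsilon/r},\qquad\mathbb E\sum_ty_t^r\le l^{-\varepsilon/r}.$$

Call $t$ *heavy* if $y_t>L^{-2}$ and *light* otherwise. Set
$$Y=\sum_{t\text{ heavy}}y_t,\qquad Z=\sum_{t\text{ light}}y_t^\rho .$$
For $1\le q\le r$ we have $\mathbb E\sum_{t\text{ heavy}}y_t^q\le L^{2r}l^{-\varepsilon/r}\le1$. Expanding $Y^r$, grouping equal indices and using independence gives
$$\mathbb EY^r\le r^rL^{2r}l^{-\varepsilon/r}.\tag{6}$$
The terms of $L^{2\rho}Z$ are independent and lie in $[0,1]$, where $e^z\le1+2z$. Hence $\mathbb E\exp(L^{2\rho}Z)\le2$, and
$$\Pr[Z>1]\le2e^{-L^2}.\tag{7}$$

*Step 3: crowded sets.* For $B\subseteq[N]$, write $d_t=|S_t\cap B|$. Call $B$ *crowded* if $\sum_td_t\mathbf 1(d_t\ge2)\ge r|B|$. Let $J\ge0$ be the largest size of a crowded set.

Condition on $(p_t)$ and fix $B$ of size $j\ge1$. Put $z=(KN/j)^{1/r}\ge1$ and $\xi_t=zjp_t=j^{1/\rho}y_t$. Then
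$$\mathbb E\,z^{d_t\mathbf 1(d_t\ge2)}\le1+\sum_{d\ge2}\frac{\xi_t^d}{d!}=e^{\xi_t}-\xi_t\le\exp\big(\min\{\xi_t,\xi_t^2\}\big).$$
Bound the minimum by $\xi_t$ for heavy $t$, and by $\xi_t^\rho$ for light $t$. By Markov's inequality and a union bound, a crowded set of size $j$ exists with conditional probability at most
$$\binom Njz^{-rj}\exp\big(jZ+j^{1/\rho}Y\big)\le\Big(\frac eK\Big)^j\exp\big(jZ+j^{1-1/r}Y\big).$$
This is at most $(e^3/K)^j$ when $Z\le1$ and $j\ge Y^r$. With (6) and (7),
$$\mathbb EJ\le\mathbb EY^r+\sum_{j\ge1}j(e^3/K)^j+N\Pr[Z>1]=O(1/K).$$

*Step 4: conclusion.* Choose a maximizer $(B,U)$ in $F$ with $|B|+|U|$ smallest. Each $i\in B$ lies in $S_t$ for at least $r$ indices $t\in U$, and each $t\in U$ has $d_t\ge2$. Otherwise we could delete it without lowering the bracket. So $B$ is crowded, and $|B|\le J$.

Except with probability $Ne^{-D/3}$, every input lies in at most $2D$ of the sets $S_t$. In that case $F\le\operatorname{inc}(B,U)\le2DJ$. Therefore
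$$\mathbb EF\le O(D/K)+N^2l\,e^{-D/3}=O(1/L).\qquad∎$$

A matching does not by itself give full rank, since the entries in a column of $M$ may satisfy linear relations. We handle this with the following theorem of Rado (1942) and Perfect (1969). For subspaces $V_1,\dots,V_l\subseteq\mathbb R^N$,
$$\max_{v_t\in V_t}\operatorname{rank}(v_1,\dots,v_l)=\min_{U\subseteq[l]}\Big(\dim\sum_{t\in U}V_t+l-|U|\Big).\tag{8}$$

**Lemma 4 (From a matching to full rank).** *Let $R_t=\{i:t\in\mathcal A_i\}$. Almost surely, the following two conditions together imply $\operatorname{rank}M=N$:*

*(a) $|\bigcup_{i\in B}\mathcal A_i|\ge|B|$ for every $B\subseteq[N]$;*

*(b) for each $t$, any $k$ or fewer points indexed by $R_t$ are linearly independent.*

*Proof.* Fix one of the finitely many families $(\mathcal A_i)$ satisfying (a) and (b). With this family frozen, column $t$ is a linear function of $W_t$. Let $V_t$ be its range. We show that (8) equals $N$. Some $N\times N$ minor is then a nonzero polynomial in $W$, and so is nonzero almost surely.

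Fix $U$ and let $V=\sum_{t\in U}V_t$. Let $B$ be the set of $i$ whose coordinate vector is not in $V$, and let $P$ project onto the coordinates in $B$. Then $PV\subseteq V$ and
$$\dim V=N-|B|+\dim PV.$$

Let $U_0=\{t\in U:R_t\cap B\ne\varnothing\}$. If some $t\in U_0$ had $|R_t\cap B|\le k$, then by (b) the space $PV_t\subseteq V$ would contain the coordinate vectors of $R_t\cap B$. This contradicts the definition of $B$. So $|R_t\cap B|>k$, and (b) gives $\dim PV_t\ge k$.

Call $i$ a *leading position* of a subspace if it is the first nonzero coordinate of one of its vectors. The number of leading positions equals the dimension. Each $PV_t$ with $t\in U_0$ has at least $k$ of them, all in $R_t$. Each $i$ belongs to only $k$ sets $R_t$. Hence $\dim PV\ge|U_0|$.

Condition (a) gives $|B|\le|U_0|+l-|U|$. Combining these bounds, $\dim V+l-|U|\ge N$. ∎

**Lemma 5 (Arbitrary separated data).** *Fix $r\ge2$ and $\varepsilon>0$. If $2r-1\le k\le l^{o(1)}$, the layer interpolates w.h.p. on every $\alpha$-separated data set with $N\le l^{\nu_r-\varepsilon}$.*

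*Proof.* Take $T$ from (3), and assume the conclusions of (3) and Lemma 3. Suppose that $\lambda^\top M=0$, where $\lambda$ has nonempty support $B$. Let $U=\bigcup_{i\in B}\mathcal A_i$. Winning values are positive, so each $t\in U$ wins for at least two inputs in $B$. Thus $|U|\le k|B|/2$, and
$$k|B|\le\operatorname{inc}(B,U)\le(r-1+k/2)|B|.$$
This contradicts $k\ge2r-1$. ∎

**Proof of Theorem 2.** For $k=1$, each row of $M$ almost surely has exactly one nonzero entry. Interpolation is then equivalent to disjointness, and Theorem 1 applies. Now let $k\ge2$.

*Sufficiency.* Apply (3) and Lemma 3 with $r=k$. For any $B$ and $U=\bigcup_{i\in B}\mathcal A_i$,
$$k|B|\le\operatorname{inc}(B,U)\le(k-1)|B|+|U|.$$
This is condition (a) of Lemma 4. For $k\ge3$, condition (b) is assumed. For $k=2$, two dependent data points must be antipodal, and they share no winner because winning values are positive. So Lemma 4 gives rank $N$. The last assertion of the theorem is Lemma 5 with $r=\lceil k/2\rceil$.

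*Failure.* Use Lemma 1. Define $T$ by $l\Psi(T)=1/L$, and put
$$a=\frac{k\sqrt\beta}{k-1+\beta},\qquad U=\{t:g_t>as\},\qquad h=\frac{T-\sqrt\beta\,as}{\sqrt{1-\beta}},\qquad p=\Psi(h).$$
Here $a>\sqrt\beta$, and $a<1$ because $k>1+\sqrt\beta$. By (1) and (2), w.h.p.
$$|U|=l^{1-a^2+o(1)},\qquad|U|p=l^{-(a-\sqrt\beta)^2/(1-\beta)+o(1)}\to0.$$

Condition on such a set $U$. Call input $i$ *captured* if $W_tu_i>h$ for at least $k$ neurons $t\in U$. These neurons all exceed $T$ at $i$. An input is captured with probability $\pi=(1+o(1))\binom{|U|}kp^k$. Substituting the value of $a$ gives
$$1-a^2+k\frac{(a-\sqrt\beta)^2}{1-\beta}=\frac{(k-1)(1-\beta)}{k-1+\beta}.$$
Since $N\ge l^{\nu_k+\varepsilon}$, we get $N\pi\ge l^{\varepsilon/2}|U|$ for $\beta$ close enough to $\alpha$.

By (4) and a union bound over pairs of $k$-subsets of $U$, two given inputs are both captured with probability at most $(1+o(1))\pi^2$. Chebyshev's inequality shows that w.h.p. at least $N\pi/2$ inputs are captured.

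Now condition also on the rows in $U$. Each remaining row is Gaussian conditioned on $g_t\le as$, an event of probability at least $1/2$. At a given input, some neuron outside $U$ exceeds $T$ with probability at most $2/L$. By Markov's inequality, w.h.p. at least half of the captured inputs have no such neuron, so all their winners lie in $U$. At least $N\pi/4>|U|$ rows of $M$ are then supported on the columns in $U$, and they are dependent. ∎

### A.4 Interpolation with a Growing Number of Winners

Let $\tau_0>0$ satisfy $\Psi(\tau_0)=0.49$. The next lemma isolates one input by crossing its threshold hyperplane and no other. Du et al. (2018) use this device to prove that the ReLU kernel is nonsingular. We need a quantitative version that loses only logarithmic factors.

**Lemma 6 (Firing inputs cannot cancel too often).** *Let $(x_i)_{i\in B}$ be $\alpha$-separated with $1\le|B|\le l$. Fix $\tau_i\in[\tau_0,L]$ and $\lambda_i\ne0$, and put $S(w)=\{i\in B:\langle w,x_i\rangle>\tau_i\}$. For a standard Gaussian $w$ and an absolute constant $c>0$,*
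$$\Pr\Big[\sum_{i\in S(w)}\lambda_i\langle w,x_i\rangle\ne0\Big]\ge cL^{-4}\Pr[S(w)\ne\varnothing]-e^{-cL^2}.$$

*Proof.* Put $\Delta_i(w)=\langle w,x_i\rangle-\tau_i$, $\eta=1/L$ and $\theta=L^{-2}$. The points are distinct and the $\tau_i$ are positive, so the numbers $|\Delta_i(w)|$ are almost surely distinct and nonzero. Let
$$\mathcal E=\{w:\min_i|\Delta_i(w)|\le\eta\}.$$

*Step 1: reaching a hyperplane.* Take $w\notin\mathcal E$ with $S(w)\neq\varnothing$ and $\max_j\Delta_j(w)\le L$. Let $i$ minimize $\Delta_i(w)$ over $S(w)$. Let $n$ be the first positive integer for which $w'=w-n\eta x_i$ lies in $\mathcal E$.

Each step starts outside $\mathcal E$ and changes every $\Delta_j$ by at most $\eta$, so no sign changes. It lowers $\Delta_i$ by exactly $\eta$. Hence $n\le L^2$ and $S(w')=S(w)$. No $\Delta_j$ falls faster than $\Delta_i$, so $i$ is still the unique minimizer over $S(w')$.

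For each fixed $n$, the map $w\mapsto w'$ is therefore an injective piecewise translation. It increases the Gaussian density, since $0<\langle w',x_i\rangle<\langle w,x_i\rangle$. Summing over $n$ gives
$$\Pr[S(w)\ne\varnothing]\le(L^2+1)\Pr[\mathcal E]+l\Psi(L).\tag{9}$$

*Step 2: nearly antipodal pairs.* Remove from $\mathcal E$ every $w$ for which some pair with $\langle x_i,x_j\rangle<-1+3\theta$ has $|\Delta_i|,|\Delta_j|\le4\eta$. Call the remainder $\mathcal E'$. For such a pair and such a $w$, we have $\|x_i+x_j\|^2<6\theta$ and $\langle w,x_i+x_j\rangle\ge\tau_0$. Thus
$$\Pr[\mathcal E\setminus\mathcal E']\le l^2\Psi(\tau_0L/\sqrt6).\tag{10}$$

*Step 3: crossing one hyperplane.* For $w\in\mathcal E'$, let $i$ minimize $|\Delta_i(w)|$, write $\Delta=\Delta_i(w)$, and define
$$w^\pm=w-(1\mp\theta)\Delta\,x_i,\qquad\text{so that }\Delta_i(w^\pm)=\pm\theta\Delta.$$
Consider $j\ne i$.

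- If $\langle x_i,x_j\rangle\ge-1+3\theta$, then $|\langle x_i,x_j\rangle|\le1-3\theta$. So $\Delta_j$ moves by at most $(1-2\theta)|\Delta|$, starting from $|\Delta_j|>|\Delta|$.
- Otherwise $\Delta_j$ moves by at most $2\eta$, starting from $|\Delta_j|>4\eta$.

In both cases $\Delta_j$ keeps its sign, and $|\Delta_j(w^\pm)|>\theta|\Delta|$. So $i$ can be read off from $w^\pm$, and each of the two maps is injective. Each is piecewise affine with absolute Jacobian $\theta$. Each changes the logarithm of the Gaussian density by at most $2\eta(L+\eta)\le3$.

Let $v(w)=\sum_{j\in S(w)}\lambda_jx_j$. The sets $S(w^+)$ and $S(w^-)$ differ exactly in $i$, so at least one of $v(w^+)$ and $v(w^-)$ is nonzero. One sign works on at least half of the measure of $\mathcal E'$. Hence
$$\Pr[v(w)\ne0]\ge\tfrac12e^{-3}\theta\Pr[\mathcal E'].$$
Since $v$ takes finitely many values, $\langle w,v(w)\rangle\ne0$ almost surely on this event. Combine this with (9) and (10). ∎

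The columns of $M$ are dependent, because the neurons compete. We get around this by conditioning on the few neurons that determine both a linear relation and the thresholds it involves. Conditioning on the columns that determine a relation goes back to Komlós (1967).

**Lemma 7 (A criterion for interpolation).** *Define $T$ by $l\Psi(T)=k/2$. With $p$ as in (5), let $Q(j)=\mathbb E[1-(1-p(g))^j]$. If $lQ(N)\ge L^6N$, the layer interpolates w.h.p. on every $\alpha$-separated data set of size $N$.*

*Proof.* The function $Q$ is concave and $Q(0)=0$, so
$$lQ(j)\ge L^6j\qquad(1\le j\le N).\tag{11}$$
In particular, $k\ge2L^6$ and $N\le l/L^6$.

Let $\tau_i$ be the $(k+1)$-st largest coordinate of $Wx_i$. Almost surely $\mathcal A_i=\{t:W_tx_i>\tau_i\}$. Since $2L^6\le k\le0.48\,l$, Chernoff bounds show that w.h.p. $\tau_0\le\tau_i\le T\le L$ for all $i$.

Suppose that these bounds hold and $\operatorname{rank}M<N$. Take a minimal dependent set $B$ of rows, of size $j$. Its relation $\lambda$ is unique up to scale and has no zero entry. A *certificate* consists of

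- the set $B$;
- a set $C$ of $j-1$ columns on which the rows in $B$ have rank $j-1$;
- for each $i\in B$, the neuron $t_i$ with $W_{t_i}x_i=\tau_i$.

There are at most $l^{3j}$ candidate certificates of size $j$.

Fix a candidate, and condition only on the rows of $W$ indexed by $C$ and the $t_i$. They determine the numbers $\tau_i=W_{t_i}x_i$ and the $B\times C$ matrix with entries $W_tx_i\,\mathbf 1(W_tx_i>\tau_i)$. The candidate can be valid only if every $\tau_i$ lies in $[\tau_0,T]$ and the left kernel of this matrix is spanned by a vector $\lambda$ with no zero entry.

At least $l/2$ rows of $W$ remain, and they are independent standard Gaussians. For the candidate to be valid, each such row $w$ must satisfy $\sum_{i\in S(w)}\lambda_i\langle w,x_i\rangle=0$, in the notation of Lemma 6. The function $\mathbf 1(S=\varnothing)$ is supermodular, so Lemma 2 gives
$$\Pr[S(w)\ne\varnothing]\ge\Pr\big[\max_{i\in B}\langle w,x_i\rangle>T\big]\ge Q(j).$$
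By Lemma 6 and (11), each remaining row violates the relation with probability at least $cL^2j/(2l)$. A valid certificate therefore exists with probability at most
$$\sum_{j\ge1}\exp\big(3jL-cL^2j/4\big)\to0.\qquad∎$$

**Proof of Theorem 3.**

*Sufficiency for $\kappa=0$.* We have $\nu_r\to1-\alpha=\nu(0)$ as $r\to\infty$. Fix $r$ with $\nu_r>\nu(0)-\varepsilon/2$. Since $k\to\infty$, Lemma 5 applies.

*Sufficiency for $\kappa>0$.* The level in Lemma 7 is $T=(b+o(1))s$. For fixed $a\ge0$, restrict the expectation defining $Q$ to $g>as$. This gives
$$\frac{lQ(N)}N\ge\frac12\min\Big\{\frac{l\Psi(as)}N,\ l\Psi(as)\,p(as)\Big\}.$$
By (1) and (2), the second term is at least $l^{\kappa-(a-b\sqrt\alpha)^2/(1-\alpha)-o(1)}$.

If $\kappa\le\alpha$, take $a$ slightly above $b\sqrt\alpha-\sqrt{(1-\alpha)\kappa}\ge0$, so that $1-a^2>\nu(\kappa)-\varepsilon$. For $N\le l^{\nu(\kappa)-\varepsilon}$, both terms are at least a positive power of $l$.

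If $\kappa>\alpha$, take $a=0$. The second term is at least $l^{(\kappa-\alpha)/(1-\alpha)-o(1)}$. For $N\le l/L^7$, the first is at least $L^7/2$. In both cases Lemma 7 applies.

*Failure.* Use Lemma 1. If $\kappa\ge\alpha$, then $\nu(\kappa)=1$ and $\operatorname{rank}M\le l=o(N)$.

Let $\kappa<\alpha$. Choose $\beta$ close to $\alpha$, and then $a$, so that
$$0<a<b\sqrt\beta-\sqrt{(1-\beta)\kappa},\qquad1-a^2<\nu(\kappa)+\varepsilon.$$
The set $U=\{t:g_t>as\}$ has size $l^{1-a^2+o(1)}=o(N)$ w.h.p.

Take $T$ from (3). For a given $i$, write $g_t=\sqrt\beta\,W_tx_i+\sqrt{1-\beta}\,\zeta$, where $\zeta$ is standard normal and independent of $W_tx_i$. If $t\notin U$ exceeds $T$ at $i$, then $-\zeta>(\sqrt\beta\,T-as)/\sqrt{1-\beta}$. The expected number of such neurons is therefore at most
$$l\Psi(T)\,\Psi\Big(\frac{\sqrt\beta\,T-as}{\sqrt{1-\beta}}\Big)=l^{\kappa-(b\sqrt\beta-a)^2/(1-\beta)+o(1)}\to0.$$
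By (3) and Markov's inequality, w.h.p. all but $o(N)$ rows of $M$ are supported on $U$. Hence $\operatorname{rank}M\le|U|+o(N)=o(N)$. ∎
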